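# Admissible Individual Delay Bounds, up to a Universal Factor, for Integrator Multi-Agent Systems with Heterogeneous Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every agent has its own input delay, the delay tolerance of a network is a region of bound vectors. This study determines that region, up to a universal factor, for single integrators on any fixed weighted digraph with a spanning tree, where the delay of agent $k$ varies arbitrarily in $[0,h_k]$. The agents are sorted by their bounds, and each receives a return horizon $\theta_k$ computed from one delay-free ramp response. Consensus holds for all such delays if $h_k<\theta_k/(4e)$ for every agent. Some such delays cause divergence if $h_k>5\theta_k$ for one agent. The admissible bounds can exceed the inverse degrees by an arbitrarily large factor for all agents but one. Furthermore, when the others are fast enough, an agent tolerates every bounded delay if and only if it carries at least half of the left null vector of the Laplacian. This majority condition is also necessary for general linear agents whose open-loop matrix is not Hurwitz.

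## 1. Introduction

Consensus protocols let the members of a multi-agent system (MAS) agree using only relative measurements. An input delay postpones an agent's reaction to its own state as well as to its neighbors, and it can therefore destabilize the network.

Most analyses seek one bound for all delays. For integrators on undirected graphs, Olfati-Saber and Murray (2004) give the exact margin for a common constant delay. Bliman and Ferrari-Trecate (2008) treat a common time-varying delay through the $3/2$ theorem of Myshkis (1951). They also treat nonuniform link delays, including a delay-independent condition for constant ones. Savino et al. (2016) and Jiang et al. (2022) study linear agents with heterogeneous time-varying delays under a common bound.

Lee et al. (2026) give each agent its own bounds and derive sufficient linear matrix inequalities (LMIs) at the vertices of the delay box. The known explicit agent-wise conditions compare the delay with the weighted degree $d_k$. For constant delays on digraphs, the condition of Tian and Liu (2008) has the continuous-time form $d_k\tau_k<1/2$. For time-varying delays, the matrix tests of So et al. (2004) and the positivity tests of Domoshnitsky and Fridman (2016) are built on the scalar diagonal equations, whose nonoscillation for all delays in $[0,h_k]$ means $d_kh_k\le1/e$. Yet the degree cannot be the whole answer. For two agents with unit weights and constant delays, either delay may be arbitrary if the other is at most $1/2$ (see Continelli et al., 2026, Section 2).

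The formulation of Lee et al. thus raises a question that these sufficient tests leave open: *which vectors of individual bounds does a given network actually tolerate, and which agents may be slow?* For fixed digraphs with a spanning tree and delays in $[0,h_k]$, this study gives the following answers.

- For single integrators, the admissible region lies between two dilates of an explicit union of boxes, one box for each ordering of the agents. The dilation factors are $1/(4e)$ and $5$, whatever the graph, weights and size (Theorems 1 and 2).
- A linear agent that is not open-loop stable can have an unlimited bound only if it holds at least half of the influence in the network. For integrators this also suffices when the other agents satisfy $d_jh_j\le1/e$ (Theorem 3).

The sufficiency proof follows the positivity approach, but it allows the diagonal equations to be oscillatory or even unstable. Agents are added one at a time. The key estimate is that delays accelerate the cumulative flow through a subnetwork by at most the factor $e$, and that this factor does not accumulate.

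*Notations:* Vector and matrix inequalities are entrywise. $\mathbf 1$ is the vector of ones, $\chi_J$ is the indicator of $J$, and $x_+=\max(x,0)$. $E_k$ is the matrix whose only nonzero entry is a one at $(k,k)$. The symbol $*$ denotes convolution on $[0,\infty)$, and $e$ is Euler's number. Inputs are measurable and locally bounded.

## 2. Problem Statement

### 2.1 Graph theory

Consider $m\ge2$ agents. Agent $k$ gives the fixed weight $a_{kl}\ge0$ to agent $l$, with $a_{kk}=0$. Put $d_k=\sum_la_{kl}$ and $L=\operatorname{diag}(d_k)-[a_{kl}]$. An agent is a *root* if every agent reaches it by steps $k\to l$ with $a_{kl}>0$. Throughout, a root is assumed to exist; that is, the graph has a spanning tree.

The following facts are standard. The kernel of $L$ is spanned by $\mathbf 1$. There is a unique $\pi\ge0$ with $\pi^TL=0$ and $\pi^T\mathbf 1=1$. It is positive exactly at the roots, and the range of $L$ is $\pi^\perp$. For a principal submatrix $L_F$ and $r\ge0$, the matrix $\exp(-L_Fr)$ is nonnegative with row sums at most one. If $F$ omits a root, then $-L_F$ is Hurwitz and $L_F^{-1}\ge0$.

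Fix a numbering of the agents. When agent $k$ is considered, write $F=\{1,\dots,k-1\}$ and partition the leading $k\times k$ block of $L$ as

$$L_k=\begin{bmatrix}L_F&-b\\-c^T&d_k\end{bmatrix},\qquad b,c\ge0 .$$

With $\nu_1=0$, define

$$\nu_k(r)=c^T\exp(-L_Fr)\,b,\qquad g_k(r)=d_k-\int_0^r\nu_k,\qquad G_k(\sigma)=\int_0^\sigma g_k .$$

The function $g_k$ is nonincreasing. Since $b\le L_F\mathbf 1$ and $c^T\mathbf 1\le d_k$,

$$d_k\ge g_k(r)\ge c^T\exp(-L_Fr)\mathbf 1\ge0. \tag{1}$$

The **return horizon** of agent $k$ in this numbering is

$$\theta_k=\sup\{\sigma\ge0:\ G_k(\sigma)<1\}\in[1/d_k,\infty].$$

As $G_k$ is analytic and nondecreasing, $G_k(\sigma)>1$ whenever $\sigma>\theta_k$.

To interpret $G_k$, let agent $k$ leave consensus at unit speed, while the agents in $F$ follow without delay and the others stand still. Then $(Lx)_k=G_k(\sigma)$ at time $\sigma$. Equivalently, $G_k(\sigma)=d_k\,\mathbb E\min(R_k,\sigma)$. Here $R_k$ is the duration of an excursion from $k$ of the random walk with generator $-L$, counted as infinite if the walk meets a higher-numbered agent.

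If $F$ omits a root, then $\beta=L_F^{-1}b$ satisfies $0\le\beta\le\mathbf 1$, and

$$g_k(r)=d_k-c^T\beta+c^T\exp(-L_Fr)\beta. \tag{2}$$

If $k=m$ is a root, then $\beta=\mathbf 1$, $c^T\mathbf 1=d_m$ and $\pi_F^TL_F=\pi_mc^T$. This yields Kac's return-time formula in the form

$$\gamma^T:=c^TL_F^{-1}=\pi_F^T/\pi_m,\qquad G_m(\infty)=\gamma^T\mathbf 1=\frac{1-\pi_m}{\pi_m}. \tag{3}$$

### 2.2 System description

The MAS of Lee et al. (2026), with general weights, is

$$\dot x_k(t)=Ax_k(t)+Bu_k(t-\tau_k(t)),\qquad u_k=-K\sum_la_{kl}(x_k-x_l). \tag{4}$$

Except in Theorem 3(a), the agents are single integrators:

$$\dot x_k(t)=-(Lx)_k(t-\tau_k(t)). \tag{5}$$

Delays are *admissible* for $h\in[0,\infty)^m$ if they are measurable and $0\le\tau_k(t)\le h_k$. Consensus means that $x_k-x_l\to0$ for all $k,l$ and every continuous initial function. The object of study is

$$\mathcal R=\{h:\ \text{(5) reaches consensus for all admissible delays}\}.$$

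Three lemmas are needed. Part (i) of the first is the classical $1/e$ argument (see Győri and Ladas, 1991).

**Lemma 1.**

(i) Let $Z\ge0$ be bounded and continuous on $[0,\infty)$, and let $H>0$ and $0\le\kappa H\le1/e$. If $Z(\sigma)\le\delta+\kappa\int_0^\sigma Z(r+H)\,dr$ for all $\sigma$, then $Z(\sigma)\le\delta e^{\sigma/H}$.

(ii) Let $Z_i,\alpha_i\ge0$ for $i\ge0$, with $\alpha_i=0$ for large $i$. Suppose that, for all $i$,

$$Z_{i+1}\le Z_i+\alpha_iZ_{i+2},\qquad \alpha_i+\alpha_{i+1}+\alpha_{i+2}+\alpha_{i+3}\le q<1 .$$

Then $Z_i\le(1-q)^{-i}Z_0$.

**Proof.** (i) Let $Z(\sigma)e^{-\sigma/H}$ attain its maximum $C$ at $\sigma$. Then $Ce^{\sigma/H}\le\delta+C(e^{\sigma/H}-1)$, so $C\le\delta$.

(ii) Put $s_i=\alpha_i+\alpha_{i+1}$. It suffices to prove $(1-s_i)Z_{i+1}\le Z_i$, which holds for large $i$. If it holds for $i+2$, then $s_iZ_{i+3}\le(1-s_{i+2})Z_{i+3}\le Z_{i+2}$. Hence

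$$s_iZ_{i+2}\le s_iZ_{i+1}+\alpha_{i+1}s_iZ_{i+3}\le s_iZ_{i+1}+\alpha_{i+1}Z_{i+2}.$$

Thus $\alpha_iZ_{i+2}\le s_iZ_{i+1}$, and $Z_{i+1}\le Z_i+s_iZ_{i+1}$. ∎

The next lemma is a variant of the lower bound of Bloomfield (1971) for $p$-functions.

**Lemma 2.** Let $\vartheta>0$, $G_k(\vartheta)\le1$ and $\kappa=g_k(\vartheta)$. Let $\dot z=-L_kz+f$ with $z(0)\ge0$ and $f\ge0$. Then, for $0\le s\le t\le s+\vartheta$,

$$z_k(s)+\int_0^s(g_k(r)-\kappa)_+\,z_k(s-r)\,dr\le e\,z_k(t). \tag{6}$$

**Proof.** Clearly $z\ge0$. Eliminating $z_F$ gives $\dot z_k+d_kz_k-\nu_k*z_k\ge0$, so $z_k+g_k*z_k$ is nondecreasing. Put $\tilde g=\max(g_k,\kappa)$. Since $\tilde g-g_k$ is nonnegative and nondecreasing, $\mu=z_k+\tilde g*z_k$ is nondecreasing too.

Let $p$ be the unique solution of $p+\tilde g*p=1$, and put $P(s)=1-\kappa\int_0^sp$. Give $d\mu$ the atom $\mu(0)$ at zero. Then $z_k=p*d\mu$, and the left side of (6) is $(P*d\mu)(s)$. It therefore suffices to prove $p\ge0$ and $P(s)\le e\,p(t)$ for $0\le s\le t\le s+\vartheta$. This is trivial if $d_k=0$.

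Otherwise, let jobs arrive at an initially idle server as a Poisson process of rate $d_k$. Their durations are independent, with tail function $\tilde g/d_k$, so each is at most $\vartheta$ or infinite. A job is accepted only if the server is idle. Conditioning on the arrival time of the job in service shows that the idle probability solves $p+\tilde g*p=1$. Likewise, $P(s)$ is the probability that no infinite job has been accepted by time $s$.

Put $s'=(t-\vartheta)_+\le s$. The server is idle at $t$ if no infinite job was accepted by $s'$ and no job arriving in $(s',t]$ has a duration reaching beyond $t$. These events are independent, and the second has probability $\exp(-G_k(t-s'))\ge1/e$. Hence $p(t)\ge P(s')/e\ge P(s)/e$. ∎

The last lemma is a uniform form of the Bohl–Perron principle.

**Lemma 3.** Consider $\dot y(t)=\sum_jA_jy(t-\tau_j(t))+f(t)$ on a finite-dimensional space. Suppose that $\sup|y|\le C\sup|f|$ for zero initial function, all bounded $f$ and all admissible delays. Then the unforced system is exponentially stable, uniformly over admissible delays.

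**Proof.** By causality the bound holds on every interval $[0,T]$. Let $y$ be an unforced solution whose initial function has norm at most one. For $0<\varepsilon\le1$, put $\zeta(t)=\min(t_+,1)e^{\varepsilon t}y(t)$. Then $\zeta$ solves the forced system from zero. Its input is bounded by a constant $C_1$ up to time $1+\max_jh_j$, by Gronwall's inequality. Afterwards its input is

$$\varepsilon\zeta(t)+\sum_j(e^{\varepsilon\tau_j(t)}-1)A_j\zeta(t-\tau_j(t)),$$

whose norm is at most $C_2\varepsilon\sup_{s\le t}|\zeta(s)|$. Both constants are independent of the delays. If $CC_2\varepsilon\le1/2$, then $|\zeta|\le2CC_1$. ∎

## 3. Main Result

Along (5), the disagreement $y=Lx$ satisfies $\dot y=-Lv$, where $v_j(t)=y_j(t-\tau_j(t))$. The analysis uses the truncated systems

$$\Sigma_k:\quad \dot y=-L_kv+f\quad(t\ge0),\qquad y(t)=y^0\in\mathbb R^k\quad(t\le0).$$

The pair $(y^0,f)$ is called the *data*. The letter $v$, with any superscript or accent, denotes the delayed version of the corresponding $y$. The system $\Sigma_k$ is compared with the delay-free system accelerated by the factor $e$:

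$$\dot z=-eL_kz+f,\qquad z(0)=y^0. \tag{7}$$

**Theorem 1.** Suppose that, in some numbering, every agent $k$ satisfies at least one of

$$\text{(i)}\ \ d_kh_k\le1/e,\qquad\qquad\text{(ii)}\ \ h_k<\theta_k/(4e).$$

Then $h\in\mathcal R$. Moreover, all states of (5) converge to a common constant, at an exponential rate that is uniform over admissible delays.

**Proof.**

**Step 1: The induction.** Zero bounds may be enlarged slightly, so assume that all $h_k>0$. Both (i) and (ii) imply $G_k(eh_k)\le1$.

The function $\nu_k$ depends only on closed walks through $k$, and a closed walk contains only roots or only non-roots. Moving the highest-numbered root to the end therefore changes no agent's $\nu_k$. Thus agent $m$ may be assumed to be a root, and (2) holds for all $k$.

The following statements will be proved for $k\le m-1$, all admissible delays and all data $y^0\ge0$, $f\ge0$:

$$(P_k)\quad y\ge0,\qquad\qquad (Q_k)\quad\int_0^tv\le e\int_0^tz\quad(t\ge0).$$

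Steps 2–5 assume $(P_{k-1})$ and $(Q_{k-1})$, which are vacuous for $k=1$. Steps 2 and 3 also apply to $k=m$.

**Step 2: The response of the preceding agents.** For a scalar signal $w$ on $[0,\infty)$, let $y^w$ solve $\Sigma_{k-1}$ with data $(0,bw)$. Define the linear causal operator

$$\mathcal S[w](t)=\int_0^t(d_kw-c^Tv^w).$$

It has three properties.

- (S1) If $w\ge0$ on $[0,t]$, then $0\le\mathcal S[w](t)\le d_k\int_0^tw$.
- (S2) If in addition $w=0$ on $(s,t]$, then $\mathcal S[w](t)\le\mathcal S[w](s)$.
- (S3) For every interval $J\subset[0,t]$, $\ \mathcal S[\chi_J](t)\le G_k(e|J|)$.

Indeed, $(P_{k-1})$ gives $y^w,v^w\ge0$, which proves (S2) and the upper bound in (S1). The lower bound follows from $c^T\beta\le d_k$ and

$$\int_0^tv^w=\beta\int_0^tw-L_F^{-1}y^w(t)\le\beta\int_0^tw .$$

For (S3), a time shift and (S2) reduce the claim to $J=[0,t]$. The constant $\beta$ solves $\Sigma_{k-1}$ with data $(\beta,b)$. So for $w\equiv1$ one has $y^w=\beta-\bar y$, where $\bar y\ge0$ has data $(\beta,0)$. By $(Q_{k-1})$ and (2),

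$$\mathcal S[1](t)=(d_k-c^T\beta)t+c^T\!\int_0^t\bar v\ \le\ G_k(et).$$

This also shows that $\mathcal S[1]$ is nondecreasing.

**Step 3: A backward estimate.** Let $\eta\ge0$ be continuous on $(-\infty,t]$ and constant on $(-\infty,0]$, with $t\ge0$ and $\eta(t)=0$. Put $w(r)=\eta(r-\tau_k(r))$. Suppose that $\mu=\eta+\mathcal S[w]$ satisfies $\mu(s)\le\mu(t)+\delta$ for $s\in[0,t]$. The claim is that

$$\eta\le\Lambda^n\delta\quad\text{on }[t-nh_k,t],\qquad n=0,1,\dots, \tag{8}$$

where $\Lambda$ depends only on $L$ and $h$.

Put $Z(\sigma)=\delta+\mathcal S[w\chi_{[(t-\sigma)_+,t]}](t)$. By (S1), $Z$ is bounded, continuous and nondecreasing. For $s\in[0,t]$, (S2) gives

$$\eta(s)\le\delta+\mathcal S[w](t)-\mathcal S[w](s)\le Z(t-s).$$

The bound $\eta(s)\le Z(t-s)$ extends to $s<0$, where $\eta$ is constant. Hence $w(r)\le Z(t-r+h_k)$.

Under (i), (S1) gives $Z(\sigma)\le\delta+d_k\int_0^\sigma Z(r+h_k)\,dr$. Lemma 1(i) yields (8) with $\Lambda=e$.

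Under (ii), put

$$J_i=[t-(i+1)h_k,\,t-ih_k]\cap[0,\infty),\qquad \alpha_i=\mathcal S[\chi_{J_i}](t),\qquad Z_i=Z(ih_k).$$

On $J_i$ one has $w\le Z_{i+2}$, so $Z_{i+1}\le Z_i+\alpha_iZ_{i+2}$. By (S3), four consecutive $\alpha_i$ sum to at most $q=G_k(4eh_k)<1$. Lemma 1(ii) yields (8) with $\Lambda=1/(1-q)$.

**Step 4: Proof of $(P_k)$.** By continuity in the data, assume here and in Step 5 that $y_k^0>0$. Write $y_F=y^{v_k}+\hat y$, where $\hat y\ge0$ solves $\Sigma_{k-1}$ with data $(y_F^0,f_F)$. Then

$$y_k(t)+\mathcal S[v_k](t)=y_k^0+\int_0^t(f_k+c^T\hat v)$$

is nondecreasing. At a first zero of $y_k$, (8) with $\eta=y_k$ and $\delta=0$ would give $y_k^0=0$. Hence $y_k>0$, and $(P_{k-1})$ gives $y_F\ge0$.

**Step 5: Proof of $(Q_k)$.** Put $\Delta(t)=\int_0^t(ez-v)$, with $\Delta=0$ for negative times. Then $y-z=L_k\Delta$ for $t\ge0$. The goal is $\Delta\ge0$.

The vector $y_F$ solves $\Sigma_{k-1}$ with the nonnegative data $(y_F^0,f_F+bv_k)$. Let $\tilde z$ solve the corresponding comparison system (7). By $(Q_{k-1})$,

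$$\Delta_F(t)\ge D(t):=e\int_0^t(z_F-\tilde z).$$

Subtracting the equations for $z_F$ and $\tilde z$ and integrating gives $\dot D=-eL_FD+eb\Delta_k$. Therefore

$$\Delta_F(s)\ge\int_0^\infty\exp(-L_Fr)\,b\,\Delta_k(s-r/e)\,dr. \tag{9}$$

It remains to show that $\Delta_k\ge0$.

Since $y_k^0>0$, the function $\Delta_k$ is positive just after time zero. Suppose that it has a first positive zero $t_0$. Put $\vartheta=eh_k$ and $\kappa=g_k(\vartheta)$. Then $d_k=\kappa+\int_0^\vartheta\nu_k$ and $\kappa\vartheta\le G_k(\vartheta)\le1$.

For $0\le s\le t_0$, insert (9) into the last row of $y-z=L_k\Delta$ and discard the nonpositive contribution of $r>\vartheta$. This gives

$$\begin{aligned}
y_k(s)&\le\kappa\Delta_k(s)+z_k(s)+\int_0^\vartheta\nu_k(r)\,[\Delta_k(s)-\Delta_k(s-r/e)]\,dr\\
&\le\kappa\Delta_k(s)+z_k(s)+\int_0^{es}(g_k(r)-\kappa)_+\,z_k(s-r/e)\,dr .
\end{aligned}$$

The second line uses Fubini's theorem and $\dot\Delta_k\le ez_k$, which holds by Step 4. Lemma 2, applied to $z(\cdot/e)$, now gives

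$$y_k(s)\le\kappa\Delta_k(s)+ez_k(t)\qquad(s\le t\le s+h_k).$$

For $s<0\le t\le s+h_k$, the same inequality follows from the case $s=0$. Taking $s=t-\tau_k(t)$ yields

$$\dot\Delta_k(t)\ge-\kappa\Delta_k(t-\tau_k(t))\qquad\text{for almost all }t\in[0,t_0].$$

Integrate backward from $t_0$. The function $Z(\sigma)=\max_{[t_0-\sigma,t_0]}\Delta_k$ then satisfies Lemma 1(i) with $H=h_k$ and $\delta=0$. So $\Delta_k=0$ on $[0,t_0]$, a contradiction. The induction is complete.

**Step 6: Convergence.** Take $k=m$. By (3), $\mathcal S[w]=\gamma^Ty^w$.

Put $\xi=L_F^{-1}\mathbf 1$. If $\hat y$ solves $\Sigma_{m-1}$ with data $(0,f_F)$ and $|f_F|\le\mathbf 1$, then $\xi\pm\hat y$ have nonnegative data. Hence $|\hat y|\le\xi$. By Lemma 3, $\Sigma_{m-1}$ is uniformly exponentially stable.

Consequently, $\mathcal S[1]=\gamma^T(\mathbf 1-\bar y)$ increases to $\gamma^T\mathbf 1$, uniformly over the delays. Fix $n$ such that $\mathcal S[1](nh_m)\ge\gamma^T\mathbf 1-1/4$ for all admissible delays. Subtracting a time-shifted step from the step gives

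$$\mathcal S[\chi_{[0,(t-nh_m)_+]}](t)\le1/4\qquad(t\ge0). \tag{10}$$

Now let $y$ solve $\Sigma_m$ with data $(0,f)$, where $\pi^Tf=0$ and $|f|\le\mathbf 1$. Then $\pi^Ty=0$. Writing $y_F=y^{v_m}+\hat y$, this means

$$y_m+\mathcal S[v_m]=-\gamma^T\hat y,\qquad |\gamma^T\hat y|\le\delta/2,\qquad\delta:=2\gamma^T\xi .$$

Fix $T$ and put $M=\max_{[0,T]}|y_m|$. After a change of sign if necessary, $y_m(t)=-M$ for some $t\in[0,T]$. Put $\eta=y_m+M$ and $w=v_m+M$. Then

$$\mu=\eta+\mathcal S[w]=M+M\,\mathcal S[1]-\gamma^T\hat y$$

satisfies the hypothesis of Step 3. By (8), $w\le\Lambda^{n+1}\delta$ on $[(t-nh_m)_+,t]$, and $w\le2M$ before that. Hence (S1) and (10) give

$$M-\delta/2\le\mu(t)=\mathcal S[w](t)\le\Lambda^{n+1}\delta\,\gamma^T\mathbf 1+M/2 .$$

So $M$ is bounded independently of $T$, $f$ and the delays. Also $|y_F|\le M\mathbf 1+\xi$ on $[0,T]$.

Lemma 3, applied on $\pi^\perp$ with $A_j=-LE_j$, shows that $Lx\to0$ exponentially along (5). Then $\dot x$ decays exponentially, and $x$ converges to an element of $\ker L$. ∎

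The converse rests on the fact that a slower agent can be brought to a standstill by sampling its disagreement at its zeros.

**Theorem 2.** Number the agents so that $h_1\le\dots\le h_m$, breaking ties arbitrarily. If $h_k>5\theta_k$ for some $k$, then there are admissible periodic delays for which (5) has a solution with $Lx$ unbounded.

**Proof.**

**Step 1: A growing oscillation.** For $0<T\le h_k$ and $\rho>1$, define on the whole real line

$$u(t)=(-\rho)^{\lfloor t/T\rfloor},\qquad x_k(t)=\int_{-\infty}^tu,\qquad x_F(t)=\int_0^\infty\exp(-L_Fr)\,b\,x_k(t-r)\,dr,$$

and put $x_j=0$ for $j>k$. Then $y=Lx$ is continuous and $y(t+T)=-\rho y(t)$.

The agents $j<k$ satisfy (5) with $\tau_j=0$. For $j>k$, the function $y_j$ has a zero $t_j$, and hence vanishes on $t_j+T\mathbb Z$. These agents satisfy (5) with $\tau_j(t)=(t-t_j)\bmod T$, which is admissible because $T\le h_k\le h_j$.

Integration by parts gives $y_k(t)=\int_0^\infty g_k(r)u(t-r)\,dr$. So agent $k$ satisfies (5) with $\tau_k(t)=t\bmod T$, provided that

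$$\Psi_T(\rho):=-\int_0^\infty g_k(r)u(-r)\,dr=1 .$$

In that case $|y_k(nT)|=\rho^n$. The function $\Psi_T$ is continuous and tends to zero as $\rho\to\infty$. It therefore suffices to find $T\le h_k$ with $\Psi_T(1^+)>1$.

**Step 2: Choice of the period.** Let $\phi(s)$ be the distance from $s$ to the nearest even integer. The primitive $-\int_0^ru(-s)\,ds$ lies in $[0,T]$, has the limit $T/(1+\rho)$ as $r\to\infty$, and tends to $T\phi(r/T)$ as $\rho\downarrow1$. Write $g_k(r)=g_k(\infty)+\int_r^\infty\nu_k$. Dominated convergence gives

$$\Psi_T(1^+)=g_k(\infty)\frac T2+\int_0^\infty\nu_k(r)\,T\phi(r/T)\,dr. \tag{11}$$

The mean $\bar\phi(a)$ of $\phi$ over $[a,3a]$ is at least $\min(2a,2/5)$, as the following cases show.

- If $a\le1/3$, the mean is $2a$.
- If $1/3\le a\le2/3$, then $\phi$ is concave and nonnegative on the interval and attains $1$. The mean is at least $1/2$.
- If $2/3\le a\le4/5$, the integral is at least $\int_a^2\phi=1-a^2/2\ge4a/5$.
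- If $a\ge4/5$, write $2a=2n+\ell$ with $n$ an integer and $0\le\ell<2$. The integral is at least $n+\ell^2/4$, which exceeds $4a/5$ by $n/5+\ell^2/4-2\ell/5$. This is nonnegative, since $n\ge1$ or $\ell\ge8/5$.

Choose $T=h_k/s$, where $s$ has density $s/4$ on $[1,3]$. Then $\mathbb E\,T=h_k/2$ and

$$\mathbb E\,[T\phi(r/T)]=\frac{h_k}2\,\bar\phi(r/h_k)\ge\min(r,h_k/5).$$

Averaging (11) gives

$$\mathbb E\,\Psi_T(1^+)\ge g_k(\infty)\frac{h_k}5+\int_0^\infty\nu_k(r)\min(r,h_k/5)\,dr=G_k(h_k/5)>1 .$$

Hence a suitable $T$ exists. ∎

Combining the two theorems describes the region.

**Corollary 1.** Let $\mathcal U$ be the union, over all numberings, of the boxes $\{h:\ 0\le h_k<\theta_k\text{ for all }k\}$. Then

$$\frac1{4e}\,\mathcal U\subset\mathcal R\subset5\,\overline{\mathcal U}.$$

In particular, if $0<h_1\le\dots\le h_m$, the delay margin $\lambda^*=\sup\{\lambda:\lambda h\in\mathcal R\}$ in the direction $h$ satisfies

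$$\frac1{4e}\min_k\frac{\theta_k}{h_k}\ \le\ \lambda^*\ \le\ 5\min_k\frac{\theta_k}{h_k}.$$

**Remark 1.** The margin estimate needs one sorting and $m$ delay-free ramp responses. No valid criterion for (5) with delays in $[0,h_k]$, whether an LMI or otherwise, can improve its lower bound by more than the factor $20e<55$.

**Remark 2.** Theorem 1 remains valid when the delays have positive lower bounds or rate limits. Theorem 2 uses sample-and-hold delays that return to zero, and it is not claimed for those smaller classes.

For the unweighted graphs of Lee et al. (2026), the degree is the correct scale for every agent with at least two neighbors.

**Corollary 2.** If all $a_{kl}\in\{0,1\}$ and $h\in\mathcal R$, then $d_kh_k<7$ for every agent with $d_k\ge2$.

**Proof.** Here $b\le\mathbf 1$, so (1) gives $\nu_k\le g_k$ in any numbering. Thus $g_k(r)\ge d_ke^{-r}$ and

$$\theta_k\le\ln\frac{d_k}{d_k-1}\le\frac{2\ln2}{d_k}.$$

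Theorem 2 gives $d_kh_k\le10\ln2<7$. ∎

The agents that may be arbitrarily slow can be identified with no loss of constants.

**Theorem 3.**

(a) Consider the general MAS (4) with $A$ not Hurwitz. Suppose that it reaches consensus for every constant $\tau_k\ge0$ when the other delays are zero. Then $\pi_k\ge1/2$.

(b) For the integrator MAS (5), if $\pi_k\ge1/2$ and $d_jh_j\le1/e$ for all $j\ne k$, then $h\in\mathcal R$ for every finite $h_k$.

**Proof.** For (b), number agent $k$ last. By (3), its horizon is infinite, so Theorem 1 applies.

Part (a) uses the two-variable method of delay-independent stability (see Hale et al., 1985). Let $\bar L(\zeta)$ be the map induced by $(I-E_k+\zeta E_k)L$ on $\mathbb C^m/\mathbb C\mathbf 1$, and put

$$\mathcal A(\zeta)=I\otimes A-\bar L(\zeta)\otimes BK .$$

The disagreement dynamics have the characteristic function $\det(sI-\mathcal A(e^{-s\tau_k}))$. Let $\alpha(\zeta)$ be the largest real part of an eigenvalue of $\mathcal A(\zeta)$. Consensus without delay gives $\alpha(1)<0$.

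Suppose that $\pi_k<1/2$, and put $\zeta_0=-\pi_k/(1-\pi_k)$, so that $|\zeta_0|<1$. The vector with $k$th entry $1$ and other entries $\zeta_0$ lies in $\pi^\perp$. It thus equals $Lx$ for some $x\notin\mathbb C\mathbf 1$, and

$$(I-E_k+\zeta_0E_k)Lx=\zeta_0\mathbf 1 .$$

So $\bar L(\zeta_0)$ is singular, and every eigenvalue of $A$ is an eigenvalue of $\mathcal A(\zeta_0)$. Hence $\alpha(\zeta_0)\ge0$.

The logarithm of the spectral radius of a holomorphic matrix function is subharmonic (Vesentini, 1968). Applied to $\exp\mathcal A(\zeta)$, this shows that the continuous function $\alpha$ is subharmonic. By the maximum principle, it takes both strict signs in the open unit disc. The disc remains connected when the finitely many zeros of $\det\mathcal A(\zeta)$ are removed. Therefore some $\mathcal A(\zeta_1)$ with $|\zeta_1|<1$ has an eigenvalue $i\omega_1\ne0$. By conjugation, take $\omega_1>0$.

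The polynomial $\zeta\mapsto\det(i\omega I-\mathcal A(\zeta))$ has a zero in the open disc at $\omega=\omega_1$, and none in the closed disc for large $\omega$. By the argument principle, it has a zero on the unit circle for some $\omega\ge\omega_1$. Write this zero as $e^{-i\omega\tau_k}$ with $\tau_k\ge0$. The disagreement dynamics then have a nonzero periodic solution, a contradiction. ∎

## 4. Numerical Example

Both examples are evaluated in closed form. The first shows an unbounded gain over degree conditions, and the second limits possible improvements of the constants.

**Example 1.** Consider a path with

$$a_{k,k+1}=3\varepsilon^{k-1},\qquad a_{k+1,k}=\varepsilon^{k-1}\qquad(1\le k<m),\qquad 0<\varepsilon<1 .$$

Then $\pi_k$ is proportional to $3^k$, so $\pi_m>1/2$ and $\theta_m=\infty$. For $k<m$, (2) holds with $\beta=\mathbf 1$ and $d_k-c^T\beta=3\varepsilon^{k-1}$. Its last term has integral $\sum_{j<k}\pi_j/\pi_k<1/2$. Therefore

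$$\tfrac16\varepsilon^{1-k}<\theta_k\le\tfrac13\varepsilon^{1-k}\qquad(k<m).$$

The bounds $h_k=\varepsilon^{1-k}/(24e)$ are thus simultaneously admissible, although $d_kh_k\ge1/(24e\varepsilon)$ for every $k\ge2$. Any condition of the form $d_kh_k\le\text{const}$ loses an unbounded factor as $\varepsilon\to0$.

Table 1 gives an instance. The constant-delay degree rule is slightly better for agent 1 and much worse for the others. By Theorem 2, no common bound above $5/3$ is admissible.

**Table 1.** Individual bounds for Example 1 with $m=4$ and $\varepsilon=10^{-3}$

| Agent | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Degree rule $1/(2d_k)$, constant delays | 0.166 | 0.498 | 498 | $5\times10^5$ |
| Theorem 1, time-varying delays | 0.122 | 15.3 | $1.53\times10^4$ | any finite value |
| Upper limit from Theorem 2, if $h_1\le\dots\le h_4$ | 1.67 | $1.67\times10^3$ | $1.67\times10^6$ | none |

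**Example 2.** Let $m=2$ and $a_{12}=a_{21}=1$. The difference $z=x_1-x_2$ satisfies

$$\dot z(t)=-z(t-\tau_1(t))-z(t-\tau_2(t)).$$

The horizons are $(1,\infty)$ in either numbering. Hence

$$\{\min(h_1,h_2)\le1/e\}\subset\mathcal R\subset\{\min(h_1,h_2)\le5\}.$$

Either agent may be arbitrarily slow, but not both. The region is not convex, and no single box describes it up to dilation.

The value $1/e$ is exact here. Let $h_1>1/e$ and take a constant $\tau_1\in(1/e,\min(h_1,1)]$. For a constant delay in $(1/e,\pi/2)$, the fundamental solution $\varphi$ of $\dot z(t)=-z(t-\tau_1)$ decays exponentially and changes sign (see Győri and Ladas, 1991). Since $\int_0^\infty\varphi=1$, there is $T$ with

$$\int_0^T|\varphi|-\int_T^\infty|\varphi|>1 .$$

Put $w(t)=\operatorname{sign}\varphi(T-t)$ on $[0,T)$ and extend it by $w(t+T)=-w(t)$. Then $z(t)=-\int_0^\infty\varphi(r)w(t-r)\,dr$ satisfies $z(t+T)=-z(t)$ and $|z(T)|>1$. It therefore takes the values $0$ and $\pm1$ in every interval of length $2T$. So $w(t)=z(t-\tau_2(t))$ for a measurable $\tau_2$ with values in $[0,2T]$, and $(h_1,2T)\notin\mathcal R$.

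Thus $1/e$ is optimal in Theorem 3(b), and $1/(4e)$ in Corollary 1 cannot be replaced by a number above $1/e$. In the other direction, a single follower of degree $d$ behind a fixed leader tolerates all delays in $[0,h]$ exactly when $dh<3/2$ (Myshkis, 1951). Its horizon is $1/d$, so the constant $5$ cannot be replaced by a number below $3/2$.

## 5. Conclusion

For single integrators on a fixed weighted digraph with a spanning tree, the admissible individual bounds on arbitrarily varying input delays have been determined within a universal factor. Each agent's bound is governed by return times through the agents faster than itself. An unlimited bound is possible exactly for an agent with $\pi_k\ge1/2$, and this condition remains necessary for all linear agents with non-Hurwitz $A$. The optimal inner and outer constants lie in $[1/(4e),1/e]$ and $[3/2,5]$, respectively. Their values, and a two-sided description for higher-order agents, remain open.

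## References

Bliman, P.-A. and Ferrari-Trecate, G. (2008). Average consensus problems in networks of agents with delayed communications. *Automatica*, 44(8), 1985–1995.

Bloomfield, P. (1971). Lower bounds for renewal sequences and $p$-functions. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 19, 271–273.

Continelli, E., Haskovec, J., and Pignotti, C. (2026). Consensus and flocking with transmission and reaction delays. arXiv:2604.18848.

Domoshnitsky, A. and Fridman, E. (2016). A positivity-based approach to delay-dependent stability of systems with large time-varying delays. *Systems & Control Letters*, 97, 139–148.

Győri, I. and Ladas, G. (1991). *Oscillation Theory of Delay Differential Equations*. Clarendon Press.

Hale, J.K., Infante, E.F., and Tsen, F.-S.P. (1985). Stability in linear delay equations. *J. Math. Anal. Appl.*, 105, 533–555.

Jiang, W., Liu, K., and Charalambous, T. (2022). Multi-agent consensus with heterogeneous time-varying input and communication delays in digraphs. *Automatica*, 135, 109950.

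Lee, H.J., Lee, H.S., and Park, P. (2026). An individual-delay-reflected generalized consensus analysis for multi-agent systems with heterogeneous time-varying delays. arXiv:2604.23723.

Myshkis, A.D. (1951). On solutions of linear homogeneous differential equations of the first order of stable type with a retarded argument. *Mat. Sbornik*, 28(70), 641–658.

Olfati-Saber, R. and Murray, R.M. (2004). Consensus problems in networks of agents with switching topology and time-delays. *IEEE Trans. Automatic Control*, 49(9), 1520–1533.

Savino, H.J., dos Santos, C.R.P., Souza, F.O., Pimenta, L.C.A., de Oliveira, M., and Palhares, R.M. (2016). Conditions for consensus of multi-agent systems with time-delays and uncertain switching topology. *IEEE Trans. Industrial Electronics*, 63(2), 1258–1267.

So, J.W.-H., Tang, X.H., and Zou, X. (2004). Global attractivity for non-autonomous linear delay systems. *Funkcialaj Ekvacioj*, 47, 25–40.

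Tian, Y.-P. and Liu, C.-L. (2008). Consensus of multi-agent systems with diverse input and communication delays. *IEEE Trans. Automatic Control*, 53(9), 2122–2128.

Vesentini, E. (1968). On the subharmonicity of the spectral radius. *Boll. Un. Mat. Ital.* (4), 1, 427–429.
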